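# Converse Lyapunov theorems for impulsive systems with eventually uniformly bounded impulse frequency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lyapunov functions with nonlinear flow and jump rates give sufficient conditions for input-to-state stability (ISS) when the impulse frequency is eventually uniformly bounded. We determine when such functions exist, for time-invariant and locally Lipschitz systems and up to an arbitrarily small change in the frequency bound. Suppose that the flow is ISS and the dimension is at least two. Then a Lyapunov function exists if and only if there is no nonzero periodic solution of admissible frequency when inputs are small relative to the state and impulses may be replaced by sufficiently small displacements. The displacements can be omitted if the system is controllable through the timing of its impulses. We prove a corresponding theorem for stabilizing impulses, with a different perturbation, and deduce a converse to the average dwell-time theorem for switched systems. Finally, we show that the unperturbed property has no general converse theorem. Every coanalytic subset of $\mathbb R$ is the set of stable parameters of a real-analytic planar family, so no criterion consisting of Borel conditions on countably many continuous functions is necessary and sufficient.

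## 1. Introduction

The state of an impulsive system follows a differential equation and jumps at isolated instants. When one mechanism is stabilizing and the other is not, stability depends on how often the jumps occur. The standard method bounds the change of a Lyapunov function along flows and at jumps, and compares the two rates with the impulse frequency.

This method was introduced for switched systems by Hespanha and Morse (1999) and for ISS of impulsive systems by Hespanha et al. (2008). Nonlinear rates were treated by Dashkovskiy and Mironchenko (2013) and Feketa and Bajcinca (2019). Mancilla-Aguilar, Haimovich and Feketa (2019), cited below as MHF, showed that one integral inequality between the rates gives uniform ISS over very broad classes of sequences, namely those with eventually uniformly bounded impulse frequency. These conditions are sufficient. They do not tell whether the failure to find a Lyapunov function says anything about the system.

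Existing converse theorems answer different questions. For a fixed impulse-time sequence, ISS is characterized by a time-varying function that depends on the sequence (see Bachmann and Ahmed, 2022). For a fixed average dwell time and chatter bound, the hybrid converse theorem of Cai et al. (2008) gives a function of the state and a timer.

The closest result is due to Della Rossa and Tanwani (2024). For switched systems without inputs, they prove that the average dwell-time inequalities are equivalent to a bound
$$|x(t)|\le \eta_1\big(e^{\alpha\tau N(0,t)-(1+\alpha)t}\,\eta_2(|x(0)|)\big),\qquad \eta_1,\eta_2\in\mathcal K_\infty,$$
valid for every switching signal, where $N$ counts the switches. That hypothesis already prescribes a global rate of exchange between time and jumps. It remains to find out which qualitative stability property, if any, produces one.

We answer this question for time-invariant, locally Lipschitz systems. Under necessary assumptions on the flow, the conditions of MHF are equivalent to stability under certain small perturbations, and even to the absence of periodic solutions under those perturbations. For destabilizing impulses this equivalence requires dimension at least two. We then show that the perturbations cannot be removed in general, even by changing the form of the Lyapunov conditions.

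Several ideas are borrowed. Obtaining a function from a sign condition on closed trajectories is classical in dissipativity theory (Willems, 1972; Hill and Moylan, 1980). Our passage from a trajectory bound to a Lipschitz function is the usual supremum construction, as in Della Rossa and Tanwani (2024). Descriptive set theory has been used to exclude characterizations in dynamics (Foreman, 2022) and to study proof rules for termination (Majumdar and Sathiyanarayana, 2023). Our symbolic construction is in the spirit of Oxtoby (1952).

Sections 2 and 3 fix the setting. Section 4 contains the results and their proofs, Section 5 gives examples, and Section 6 concludes.

## 2. Basic definitions

### 2.1. Notation

The classes $\mathcal K_\infty$ and $\mathcal{KL}$ are the usual ones, and $\mathcal P$ consists of the continuous positive definite functions on $\mathbb R_{\ge0}$. We write $Z=\mathbb R^n\setminus\{0\}$. A *margin* is a Lipschitz function in $\mathcal K_\infty$. Every $\mathcal K_\infty$ function dominates a margin.

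A subset of a Polish space is *analytic* if it is the projection of a Borel subset of a product with another Polish space. It is *coanalytic* if its complement is analytic. Some coanalytic subsets of $\mathbb R$ are not analytic (Kechris, 1995, Section 14).

### 2.2. The system

We consider
$$\dot x(t)=f(x(t),u(t)),\quad t\notin\gamma,\qquad\qquad x(t)=G(x(t^-),u(t)),\quad t\in\gamma. \tag{1}$$
The maps $f,G:\mathbb R^n\times\mathbb R^m\to\mathbb R^n$ are locally Lipschitz and vanish at $(0,0)$. Inputs are measurable and locally bounded. The impulse-time sequence $\gamma\subset(0,\infty)$ is strictly increasing, possibly finite or empty, and has no finite limit point. A solution starting at $t_0$ is right-continuous and jumps at the times in $\gamma\cap(t_0,\infty)$. We put $n^\gamma_{(s,t]}=\#(\gamma\cap(s,t])$.

An *arc* is a solution restricted to an interval $[t_0,t_0+T]$. Throughout, $T$ denotes its duration and $j=n^\gamma_{(t_0,t_0+T]}$ its number of impulses. Arcs can be shifted in time and concatenated, and $T$ and $j$ are additive. A *cycle* is an arc with $T>0$ whose endpoints are equal and nonzero. Repeating a cycle gives a periodic solution.

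Given a margin $\kappa$, a *$\kappa$-solution* or *$\kappa$-arc* is one whose input has the form
$$u(t)=\kappa(|x(t^-)|)\,v(t),\qquad |v(t)|\le1 .$$
With $v$ as the input, the system is still locally Lipschitz and the origin is invariant.

### 2.3. Perturbations and stability

**Definition 2.1.** Let $\kappa$ be a margin and $\delta\in\mathcal P$.

- The system $\overline\Sigma(\kappa,\delta)$ evolves as the $\kappa$-solutions do, except that any jump may be replaced by a *kick* $|x(t)-x(t^-)|\le\delta(|x(t^-)|)$.
- The system $\underline\Sigma(\kappa,\delta)$ evolves as the $\kappa$-solutions do, except that the flow may be replaced at any time by a *drift* $|\dot x|\le\delta(|x|)$, and any jump by a *reset* $|x(t)|\le\kappa(|x(t^-)|)$.

Kicks and resets count as impulses.

Each modification is a favorable event subject to a small error. A kick skips a destabilizing impulse, a drift pauses a destabilizing flow, and a reset is a perfect stabilizing impulse.

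A system without inputs, or either of the systems above, is *strongly GUAS* over a set $\mathcal S$ of sequences if there is $\beta\in\mathcal{KL}$ such that all solutions with $\gamma\in\mathcal S$ satisfy
$$|x(t)|\le\beta\big(|x(t_0)|,\ t-t_0+n^\gamma_{(t_0,t]}\big),\qquad t\ge t_0 .$$
Strong ISS adds to the right-hand side a $\mathcal K_\infty$ function of the supremum norm of the input.

## 3. Classes of impulse-time sequences

Following MHF, $\gamma\in\overline{\mathcal S}(\rho)$ if for each $\varepsilon>0$ there is $T_\varepsilon$ such that $n^\gamma_{(s,s+t]}\le(\rho+\varepsilon)t$ for all $s\ge0$ and $t\ge T_\varepsilon$. The class $\underline{\mathcal S}(\rho)$ is defined by the inequality $n^\gamma_{(s,s+t]}\ge(\rho-\varepsilon)t$. A subset of either class is *uniform* if $T_\varepsilon$ can be chosen independently of its elements.

We use the following reformulation (compare MHF, Lemma 3.6). A set $\mathcal S$ is a uniform subset of $\overline{\mathcal S}(1/\theta)$ if and only if, for each $\eta\in(0,\theta)$, there is $\nu(\eta)\ge0$ such that
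$$(\theta-\eta)j\le T+\nu(\eta) \tag{2}$$
on all intervals and for all $\gamma\in\mathcal S$. For $\underline{\mathcal S}(1/\theta)$ the corresponding inequality is $T\le(\theta+\eta)j+\nu(\eta)$.

**Lemma 3.1.** *If $\mathcal S$ is a uniform subset of $\overline{\mathcal S}(1/\theta)$ and $d<\theta$, there are $C,b>0$ such that $dj-T\le C-b(T+j)$ on all intervals and for all $\gamma\in\mathcal S$. If $\mathcal S$ is a uniform subset of $\underline{\mathcal S}(1/\theta)$ and $d>\theta$, the same bound holds for $T-dj$.*

**Proof.** In the first case choose $\eta,b$ small enough that $d+b\le(1-b)(\theta-\eta)$, and multiply (2) by $1-b$. In the second choose them so that $(1+b)(\theta+\eta)\le d-b$, and multiply the corresponding inequality by $1+b$. ∎

## 4. Necessity of the Lyapunov conditions

### 4.1. Main results

An *ISS Lyapunov function candidate* in the sense of MHF is a locally Lipschitz function $V(t,x)$ such that
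$$
\begin{aligned}
&\phi_1(|x|)\le V(t,x)\le\phi_2(|x|),\\
&D_f^+V\le-p(t)\varphi(V)\ \text{ and }\ V(t,G(x,u))\le\psi(V(t,x)) &&\text{if }V(t,x)\ge\chi(|u|),\\
&V(t,G(x,u))\le\pi(|u|)&&\text{if }V(t,x)\le\chi(|u|).
\end{aligned}
$$
Here $D_f^+$ is the upper Dini derivative along $f$, $\phi_1,\phi_2,\chi,\pi\in\mathcal K_\infty$, $\psi\in\mathcal P$, $\varphi$ is continuous, and $p\ge0$ is locally integrable.

Condition $(\overline L_\theta)$ holds if there is a candidate with $\varphi\in\mathcal P$ and
$$\max\Big\{0,\ \sup_{a>0}\int_a^{\psi(a)}\frac{ds}{\varphi(s)}\Big\}<\inf_{t\ge0}\int_t^{t+\theta}p(s)\,ds. \tag{3}$$
Condition $(\underline L_\theta)$ holds if there is a candidate with $-\varphi\in\mathcal P$ and
$$\inf_{a>0}\int_{\psi(a)}^a\frac{ds}{-\varphi(s)}>\sup_{t\ge0}\int_t^{t+\theta}p(s)\,ds,\qquad\int_1^\infty\frac{ds}{-\varphi(s)}=\infty. \tag{4}$$
The two main theorems of MHF state that these conditions imply strong ISS over every uniform subset of $\overline{\mathcal S}(1/\theta)$ and of $\underline{\mathcal S}(1/\theta)$, respectively.

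A *potential* is a function $W\in C^\infty(Z)$ that tends to $-\infty$ at the origin and to $+\infty$ at infinity. We set $W(0)=-\infty$. It has *rates* $(c,d)$ if, for some margin $\kappa$,
$$\nabla W(x)\cdot f(x,u)\le c,\qquad W(G(x,u))\le W(x)+d\qquad\text{whenever }x\ne0,\ |u|\le\kappa(|x|).$$
In the next two theorems, $\theta_0$, $\kappa$ and $\delta$ may differ from one item to another.

**Theorem 4.1.** *Let $\dot x=f(x,u)$ be ISS and let $\theta>0$. The following are equivalent.*

- a) *Condition $(\overline L_\theta)$ holds.*
- b) *There is a potential with rates $(-1,\theta_0)$ for some $\theta_0\in(0,\theta)$.*
- c) *For some $\theta_0\in(0,\theta)$ and $\kappa$, and for every compact $K\subset Z$, the quantity $T-\theta_0j$ is bounded above on the $\kappa$-arcs with both endpoints in $K$.*

*If $n\ge2$, they are also equivalent to each of the following.*

- d) *For some $\theta_0\in(0,\theta)$, $\kappa$ and $\delta$, the system $\overline\Sigma(\kappa,\delta)$ is strongly GUAS over every uniform subset of $\overline{\mathcal S}(1/\theta_0)$.*
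- e) *For some $\theta_0\in(0,\theta)$, $\kappa$ and $\delta$, the system $\overline\Sigma(\kappa,\delta)$ has no cycle with $T\ge\theta_0j$.*

**Theorem 4.2.** *Suppose that, for some margin $\kappa_0$, the impulse-free $\kappa_0$-solutions have no finite escape time. Let $n\ge1$ and $\theta>0$. The following are equivalent.*

- a) *Condition $(\underline L_\theta)$ holds.*
- b) *There is a potential with rates $(1,-\theta_0)$ for some $\theta_0>\theta$.*
- c) *For some $\theta_0>\theta$ and $\kappa$, and for all $r,R>0$, the quantity $\theta_0j-T$ is bounded above on the $\kappa$-arcs from $\{|x|\le R\}$ to $\{|x|\ge r\}$.*
- d) *For some $\theta_0>\theta$, $\kappa$ and $\delta$, the system $\underline\Sigma(\kappa,\delta)$ is strongly GUAS over every uniform subset of $\underline{\mathcal S}(1/\theta_0)$.*
- e) *For some $\theta_0>\theta$, $\kappa$ and $\delta$, the system $\underline\Sigma(\kappa,\delta)$ has no cycle with $T\le\theta_0j$.*

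In both theorems the assumption on the flow is itself a consequence of a). Item e) contains no estimate and concerns only periodic sequences, yet it yields a global Lyapunov function and uniform strong ISS. Item b) shows that for time-invariant systems the exponential Lyapunov function $e^W$, which is continuous and smooth off the origin, certifies every frequency that time-varying and nonlinear rates can certify.

Call (1) *steerable* if, for each compact $K\subset Z$, there is $k$ such that every point of $K$ can be joined to every other by a zero-input arc with $j\le k$.

**Corollary 4.3.** *If (1) is steerable and its flow is ISS, then items a)–e) of Theorem 4.1 remain equivalent when kicks are omitted from d) and e).*

For steerable systems without inputs, the Lyapunov threshold therefore equals the true stability threshold, and both are determined by periodic solutions. The next theorem shows that this fails in general.

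**Theorem 4.4.** *Let $0<\theta<\theta^*$ and let $E\subset\mathbb R$ be coanalytic. There is a family of systems without inputs, with flow $\dot x=-x$ and jump maps $G_\lambda$, $\lambda\in\mathbb R$, such that:*

- *if $\lambda\in E$, the system is strongly GUAS over every uniform subset of $\overline{\mathcal S}(1/\theta)$;*
- *if $\lambda\notin E$, some solution with $\gamma\in\overline{\mathcal S}(1/\theta)$ does not tend to zero.*

*The family can be chosen in either of the following ways.*

- A) *$n=2$, and $G_\lambda(x)$ is real-analytic in $(\lambda,x)$.*
- B) *$n=3$, and $G_\lambda(x)$ is $C^\infty$ in $(\lambda,x)$ and vanishes for $x$ outside a fixed compact subset of $Z$. Moreover, $(\overline L_{\theta^*})$ fails for every $\lambda$.*

Part B) shows that the Lyapunov threshold can exceed the true one by any factor, even when the jump map is trivial near the origin and near infinity.

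A *criterion* is a Borel set $\mathcal B\subset C^\infty(\mathbb R^n,\mathbb R^n)\times Y$, where $Y$ is a Polish space. It *certifies* $G$ if $(G,y)\in\mathcal B$ for some $y$. For instance, $y$ may consist of countably many continuous or smooth Lyapunov functions, of the state and of timers, together with comparison functions and constants. The set $\mathcal B$ may then impose countably many pointwise inequalities among them.

**Corollary 4.5.** *Let $n\in\{2,3\}$, $\theta>0$, and let the flow be $\dot x=-x$. Suppose that a criterion certifies only maps for which all solutions with $\gamma\in\overline{\mathcal S}(1/\theta)$ tend to zero. Then it fails to certify some system that is strongly GUAS over every uniform subset of $\overline{\mathcal S}(1/\theta)$.*

The corollary concerns the exact frequency $1/\theta$. It does not exclude a separate Lyapunov function for each of the uncountably many uniform subsets.

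### 4.2. Proof technique

Both converse theorems reduce to the following proposition, which is proved in Section 4.3.

**Proposition 4.6.** *Let $\kappa$ be a margin whose impulse-free solutions have no finite escape time. Let $c,d\in\mathbb R$, and assign to each arc the cost $J=cT+dj$. Suppose that, for all $r,R>0$, the cost is bounded below on the $\kappa$-arcs from $\{|x|\le R\}$ to $\{|x|\ge r\}$. Then, for every $\varepsilon>0$, there is a potential with rates $(c+\varepsilon,d+\varepsilon)$.*

**Proof of Theorems 4.1 and 4.2.** We prove a) ⇒ c) ⇒ b) ⇒ a), and then b) ⇒ d) ⇒ e) ⇒ c).

*a) ⇒ c).* Take a margin $\kappa\le\chi^{-1}\circ\phi_1$ and put $F(s)=\int_1^s dr/|\varphi(r)|$. A $\kappa$-arc from $x$ to $y\ne0$ avoids the origin, and the flow and jump inequalities for $V$ hold along it.

Under (3), choose $0<M<N$ between its two sides. The function $F(V)$ decreases at rate at least $p$ along flows and increases by at most $M$ at jumps. Hence
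$$F(\phi_1(|y|))\le F(\phi_2(|x|))-N(T/\theta-1)+Mj .$$
Under (4), choose $0<N<M$ between the two sides of its first inequality. In the same way,
$$F(\phi_1(|y|))\le F(\phi_2(|x|))+N(T/\theta+1)-Mj .$$
In both cases c) holds with $\theta_0=\theta M/N$.

*c) ⇒ b).* Decreasing $\kappa$ preserves c). In Theorem 4.2, take $\kappa\le\kappa_0$, apply Proposition 4.6 with $(c,d)=(1,-\theta_0)$ and small $\varepsilon$, and divide the potential by $1+\varepsilon$.

In Theorem 4.1, ISS of the flow gives a margin for which all impulse-free solutions satisfy a common bound $|x(t)|\le\beta(|x(0)|,t)$ with $\beta\in\mathcal{KL}$ (Sontag and Wang, 1995, Theorem 1). Take $\kappa$ below that margin.

Under zero input, every point outside the unit ball flows to the unit sphere. Also, every $x$ with $0<|x|<1$ is reached by flowing from the unit sphere. Otherwise its backward solution would stay in the unit ball, and $|x|\le\beta(1,t)$ would hold for all $t$.

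An arc from $\{|x|\le R\}$ to $\{|x|\ge r\}$ can therefore be extended by flows to an arc with both endpoints in $\{\min(r,1)\le|x|\le\max(R,1)\}$. This does not decrease $T-\theta_0j$. So Proposition 4.6 applies with $(c,d)=(-1,\theta_0)$. Taking $\varepsilon$ small and dividing by $1-\varepsilon$ gives b).

*b) ⇒ a).* Let $(c,d)$ be the rates of $W$. Choose a continuous $\ell>0$ with $|\nabla W(x)|\le\ell(W(x))$. Let $\sigma(w)=\int_{-\infty}^w\sigma'$, where $\sigma'$ is continuous and positive, constant for $w\ge0$, and at most $\min\{e^w,1/\ell(w)\}$ for $w\le0$.

Then $V=\sigma\circ W$, with $V(0)=0$, is continuous, positive definite and radially unbounded, so $\phi_1,\phi_2$ exist. Its gradient is bounded near the origin, so it is locally Lipschitz. Put
$$p\equiv1,\qquad\varphi=-c\,\sigma'\circ\sigma^{-1},\qquad\psi(s)=\sigma(\sigma^{-1}(s)+d),\qquad\chi=\phi_2\circ\kappa^{-1},$$
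with $\varphi(0)=\psi(0)=0$. If $V\ge\chi(|u|)$ then $|u|\le\kappa(|x|)$, and the flow and jump inequalities follow. A suitable $\pi$ exists because $G$ is continuous and $G(0,0)=0$.

The integrals over $a$ in (3) and (4) all equal $\theta_0$, and the integrals of $p$ equal $\theta$. The last condition in (4) holds because $\sigma^{-1}$ is unbounded above.

*b) ⇒ d).* We choose $\delta$ with $\delta(s)\le s/2$. In Theorem 4.1, uniform continuity of $W$ on annuli lets us choose it so that a kick increases $W$ by at most $\theta_0$. In Theorem 4.2, choose it so that $\delta(|x|)|\nabla W(x)|\le1$, and decrease $\kappa$ so that a reset lowers $W$ by at least $\theta_0$. The latter is possible because $e^W$ lies between two $\mathcal K_\infty$ functions of $|x|$.

In both cases every perturbed arc from $x$ to $y$ satisfies $W(y)\le W(x)+cT+dj$. Take $\theta_1$ strictly between $\theta_0$ and $\theta$. On a uniform subset of the class with frequency $1/\theta_1$, Lemma 3.1 gives
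$$e^{W(y)}\le e^{C-b(T+j)}\,e^{W(x)} .$$
This is d) with $\theta_1$ in place of $\theta_0$.

*d) ⇒ e).* A cycle of the excluded kind gives a nonzero periodic solution. Its impulse-time sequence belongs to the class in d), and a single sequence is a uniform subset.

*e) ⇒ c) in Theorem 4.1.* We may assume $K=\{r\le|x|\le R\}$. Choose $\delta_0>0$ with $2\delta_0\le r$ and $2\delta_0\le\delta$ on $[r/2,2R]$. Since $n\ge2$, the compact set $K$ is connected. Hence there is $k$ such that any two of its points are joined by a chain in $K$ with $k$ links, each of length at most $\delta_0$.

Each link is realized by a zero-input flow, short enough to move the state by at most $\delta_0$, followed by one kick. Every $\kappa$-arc with endpoints in $K$ can thus be completed to a cycle with $k$ further impulses. By e), $T<\theta_0(j+k)$.

*e) ⇒ c) in Theorem 4.2.* Consider a $\kappa$-arc from $x$ to $y$ with $|x|\le R$ and $|y|\ge r$. Necessarily $x\ne0$. Stay at $y$ for one time unit, reset to $\min\{1,\kappa(r)/|x|\}\,x$, and drift radially to $x$. The added duration is at most a constant $T'$ that depends only on $r$ and $R$. By e), $T+T'>\theta_0(j+1)$. ∎

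**Proof of Corollary 4.3.** The implications b) ⇒ d) ⇒ e) remain valid without kicks. In e) ⇒ c), close the arc by steerability. ∎

### 4.3. Remaining proofs

We use two results of Lin et al. (1996) for a locally Lipschitz system $\dot x=\tilde f(x,v)$ with $|v|\le1$.

- *Proposition 5.1.* If there is no finite escape time, the set reachable from a bounded set in bounded time is bounded.
- *Theorem B.1.* Let $U$ be locally Lipschitz on an open set, with $\nabla U\cdot\tilde f(\cdot,v)\le c$ almost everywhere for each $v$. For every $\eta>0$ there is a smooth $W$ on that set with $|W-U|\le\eta$ and $\nabla W\cdot\tilde f\le c+\eta$.

**Proof of Proposition 4.6.** All arcs below are $\kappa$-arcs from a point $x$ to a point $y\ne0$. Put $\eta=\varepsilon/5$.

*Step 1: a growth bound.* By boundedness of reachable sets and Gronwall's inequality, there is $\alpha\in\mathcal K_\infty$, with $\alpha(s)\ge2s$, such that $|y|\le\alpha(|x|)$ for each jump and each flow of duration at most one. An arc splits into at most $T+2j+1$ such pieces. With $\alpha^k$ denoting iterates, put
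$$H(s)=\min\{k\in\mathbb Z:s\le\alpha^k(1)\},\qquad s>0 .$$
This function is nondecreasing, tends to $-\infty$ at zero and to $+\infty$ at infinity, and satisfies
$$H(|y|)\le H(|x|)+T+2j+1. \tag{5}$$

*Step 2: separation of the endpoints.* Choose a nondecreasing $C\ge0$, constant on $(0,1]$, such that $-J\le C(s)$ on arcs from $\{|x|\le s\}$ to $\{|x|\ge1/s\}$ for each $s\ge1$. We claim that
$$-J\le C(|x|)+C(1/|y|)+|d|. \tag{6}$$
This is immediate if $|x|\le1$ or $|y|\ge1$. Otherwise let $t^*$ be the first time at which the arc is in the closed unit ball. Each initial subarc that ends before $t^*$ has $-J\le C(|x|)$. A jump at $t^*$ contributes at most $|d|$. The part after $t^*$ has $-J\le C(1/|y|)$. This proves (6).

*Step 3: a global estimate.* The function $\eta H(s)-C(1/s)$ is nondecreasing and tends to $-\infty$ at zero and to $+\infty$ at infinity. Choose a locally Lipschitz increasing minorant $\underline w$ with the same limits. Put
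$$\overline w(s)=\eta H(s)+C(s)+|d|+\eta,$$
which is nondecreasing and tends to $-\infty$ at zero. Adding $\eta$ times (5) to (6) gives
$$\underline w(|y|)-J-2\eta(T+j)\le\overline w(|x|). \tag{7}$$

*Step 4: a Lipschitz function.* For $x\in Z$ define
$$U(x)=\sup\big\{\underline w(|y|)-J-3\eta(T+j)\big\},$$
where the supremum runs over arcs starting at $x$. The trivial arc and (7) give $\underline w(|x|)\le U(x)\le\overline w(|x|)$.

Let $K\subset Z$ be compact and $x\in K$. Only arcs of value at least $\underline w(|x|)$ matter in the supremum. By (7) they satisfy $\eta(T+j)\le\overline w(|x|)-\underline w(|x|)$. Thus $T$, $j$ and $|J|$ are bounded uniformly on $K$. Consequently $\underline w(|y|)$ is bounded below, and $|y|\ge r_K>0$.

Apply the same $\gamma$ and $v$ from another point $x'\in K$. By Step 1 both arcs remain in a fixed ball, so their endpoints satisfy $|y-y'|\le L_K|x-x'|$. If $|x-x'|\le r_K/(2L_K)$, then $|y'|\ge r_K/2$, and hence $U(x')\ge U(x)-L_K'|x-x'|$. By symmetry, $U$ is locally Lipschitz.

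*Step 5: the rates.* Concatenation gives
$$U(y)\le U(x)+J+3\eta(T+j)$$
for every arc. Short flows with constant $v$ yield $\nabla U\cdot f(x,\kappa(|x|)v)\le c+3\eta$ wherever $U$ is differentiable. A flow of duration tending to zero, followed by a jump, yields $U(G(x,u))\le U(x)+d+3\eta$ whenever $|u|\le\kappa(|x|)$ and $G(x,u)\ne0$.

Smoothing $U$ on $Z$ with tolerance $\eta$ gives a potential with rates $(c+4\eta,d+5\eta)$. ∎

The proof of Theorem 4.4 requires two lemmas. We write $z=(\lambda,a)\in\mathbb R\times[-1,1]$.

**Lemma 4.7.** *There is a function $e_s(z)\in[0,1]$, continuous in $(s,z)$ and nonincreasing in $s\ge0$, with $e_s\ge1-s$, whose limit $e_\infty$ satisfies*
$$\lambda\in E\iff e_\infty(\lambda,a)>0\ \text{ for all }a\in[-1,1].$$

**Proof.** The analytic set $\mathbb R\setminus E$ is the projection of a closed subset of $\mathbb R\times\mathbb N^{\mathbb N}$ (Kechris, 1995, Section 14). Identify $\mathbb N^{\mathbb N}$ with the irrationals in $[-1,1]$. That subset becomes a $G_\delta$ in $\mathbb R\times[-1,1]$, and its complement is a union of closed sets $F_k$, $k\ge1$. Put $d_k(z)=\min\{1,\operatorname{dist}(z,F_k)\}$ and
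$$e_s(z)=\sum_{k\ge1}2^{-k}\max\{0,\,1-s\,d_k(z)\}.$$
Then $e_\infty=\sum_k2^{-k}\mathbf 1_{F_k}$, which vanishes exactly on the $G_\delta$ set. ∎

Assign to the symbols $0$ and $1$ the durations $\tau_0=\theta/2$ and $\tau_1=2\theta^*$. Let $\langle A\rangle$ be the mean duration of the symbols of a word $A$. For $l\ge0$ put
$$q_l=2^{l+2},\qquad P_0=1,\qquad P_{l+1}=q_lP_l,\qquad\varepsilon_l(z)=\theta e_l(z)/2 .$$
Let $X_z$ be the set of binary sequences $\omega=(\omega_0,\omega_1,\dots)$ with the following property: for every $l$, each block of length $2P_{l+1}$ contains a block of length $P_l$ with mean at most $\theta-\varepsilon_l(z)$. Each $X_z$ is shift-invariant, and $\{(z,\omega):\omega\in X_z\}$ is closed.

**Lemma 4.8.**

- i) *For all $z$ and $l$, some element of $X_z$ begins with a word of length $P_l$ and mean at least $\theta^*$.*
- ii) *If $e_\infty(z)=0$, there is $\omega\in X_z$ such that an impulse-time sequence with consecutive gaps $\tau_{\omega_0},\tau_{\omega_1},\dots$ belongs to $\overline{\mathcal S}(1/\theta)$.*

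**Proof.** We construct words $A_l,B_l$ of length $P_l$ with $\langle A_l\rangle\le\theta-\varepsilon_l$ and $\langle B_l\rangle\ge\theta^*$. Start from $A_0=0$ and $B_0=1$, and set
$$B_{l+1}=A_lB_l^{\,q_l-1},\qquad A_{l+1}=A_l^{\,k}B_l^{\,q_l-k},$$
where $k$ is the least nonnegative integer for which $\langle A_{l+1}\rangle\le\theta-\varepsilon_{l+1}$.

Since $\sum_l1/q_l=1/2$, we have $\langle B_l\rangle\ge\tau_1\prod_{i<l}(1-1/q_i)\ge\theta^*$. The value $k=q_l$ satisfies the required inequality because $\varepsilon_{l+1}\le\varepsilon_l$, and $k=0$ does not. Hence $1\le k\le q_l$, and minimality gives
$$\langle A_{l+1}\rangle>\theta-\varepsilon_{l+1}-\tau_1/q_l. \tag{8}$$

Both $A_{l+1}$ and $B_{l+1}$ begin with $A_l$. So $\omega=\lim A_l$ exists and is, for each $l$, a concatenation of copies of $A_l$ and $B_l$. Every block of length $2P_{l+1}$ in $\omega$ contains $A_l$, and therefore $\omega\in X_z$.

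Also $B_p\omega\in X_z$ for every $p$. For $l<p$ the same argument applies. For $l\ge p$, a block of length $2P_{l+1}$ that starts inside $B_p$ contains the prefix $A_l$ of $\omega$. This proves i).

For the gaps given by $\omega$, an interval containing $j$ impulses has length at least $(j-1-2P_l)\langle A_l\rangle$. If $e_\infty(z)=0$, then $\langle A_l\rangle\to\theta$ by (8), and (2) follows. ∎

**Proof of Theorem 4.4 A).** The function
$$\mu_0(\lambda,x)=\frac\theta4\Big(e_{|x|}\big(\lambda,x_1/|x|\big)+\frac1{1+|x|}\Big),\qquad\mu_0(\lambda,0)=\frac\theta2,$$
is continuous and positive on $\mathbb R\times\mathbb R^2$. A continuous function on Euclidean space can be approximated by a real-analytic one within any positive continuous tolerance (Whitney, 1934). Choose a real-analytic $\mu$ with $\mu_0/2\le\mu\le\mu_0$, and set
$$G_\lambda(x)=e^{\theta-\mu(\lambda,x)}\,x .$$
Every ray from the origin is invariant.

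Let $\lambda\notin E$. Then $\mu(\lambda,x)\to0$ as $|x|\to\infty$ along some ray. Choose points $x^k$, $k\ge1$, on that ray with $\ln|x^{k+1}|-\ln|x^k|=\theta/(4k)$. They are the pre-jump states of an unbounded solution whose gaps are
$$\theta-\mu(\lambda,x^k)-\theta/(4k)\ \ge\ \theta/4 .$$
The gaps tend to $\theta$, so the sequence belongs to $\overline{\mathcal S}(1/\theta)$.

Let $\lambda\in E$. Fix a uniform subset, with $\nu$ as in (2), and fix $R>0$. For $a\in[-1,1]$ put
$$\eta_a=\theta e_\infty(\lambda,a)/16>0,\qquad R_a=R\,e^{\nu(\eta_a)} .$$
For $a'$ in a neighborhood of $a$, we have $e_{R_a}(\lambda,a')\ge e_\infty(\lambda,a)/2$. By monotonicity in $s$, it follows that $\mu\ge\eta_a$ on the corresponding rays up to radius $R_a$. For a solution starting on such a ray with $|x(t_0)|\le R$, induction over the impulses gives
$$\ln|x(t)|\le\ln R+(\theta-\eta_a)j-T\le\ln R_a .$$

Finitely many of these neighborhoods cover $[-1,1]$. Hence all solutions with $|x(t_0)|\le R$ remain in one ball. On that ball $\mu$ has a positive lower bound, so Lemma 3.1 gives
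$$|x(t)|\le C_R\,e^{-b_R(T+j)}|x(t_0)| .$$
Thus $\sup\{|x(t)|:|x(t_0)|\le r,\ T+j\ge s\}$ is finite and monotone in $r$ and $s$. It tends to zero as $r\to0$ and as $s\to\infty$, so it is dominated by a $\mathcal{KL}$ function. ∎

**Proof of Theorem 4.4 B).** *The system.* The map $\xi(\omega)=\sum_{l\ge0}2\omega_l3^{-l}$ is continuous and injective. It satisfies $\xi(\omega)\in[2\omega_0,2\omega_0+1]$, and it sends the shifted sequence to $3\xi(\omega)-6\omega_0$. The set
$$\{(\lambda,\xi(\omega)):\ \omega\in X_{(\lambda,a)}\text{ for some }a\}$$
is closed, because $a$ and $\omega$ range over compact sets. Choose a smooth $\zeta\ge0$ on $\mathbb R^2$ with exactly this zero set.

On $\{x_3>0\}$ use the coordinates $\xi=x_1/x_3$, $y=x_2/x_3$, $r=x_3$. The flow leaves $\xi$ and $y$ unchanged. For $i=0,1$, let $b_i:\mathbb R^3\to[0,1]$ be smooth and supported in
$$D_i=\{2i-\tfrac14\le\xi\le2i+\tfrac54,\ \ |y|\le1,\ \ |\ln r|\le1\},$$
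with $b_i=1$ on $\{2i\le\xi\le2i+1,\ y=0,\ r=1\}$. The sets $D_0,D_1$ are disjoint compact subsets of $Z$. Define
$$G_\lambda(x)=\sum_{i=0}^1b_i(x)\,e^{\tau_i}\,r\,\big(3\xi-6i,\ y+\zeta(\lambda,\xi),\ 1\big).$$

*Nonconvergent solutions.* Every $\omega\in X_{(\lambda,a)}$ gives a solution with gaps $\tau_{\omega_l}$ and pre-jump states $(\xi(\omega_l\omega_{l+1}\cdots),0,1)$. It does not tend to zero. If $\lambda\notin E$, Lemma 4.8 ii) provides such a solution with $\gamma\in\overline{\mathcal S}(1/\theta)$.

For every $\lambda$ and $l$, Lemma 4.8 i) provides an arc with $j=P_l$ and $T\ge\theta^*P_l$ whose endpoints lie in a fixed compact subset of $Z$. So item c) of Theorem 4.1 fails for every $\theta_0<\theta^*$, and $(\overline L_{\theta^*})$ fails.

*Stability.* Let $\lambda\in E$ and fix a uniform subset. We claim that there is $k_0$ such that every solution is zero after $k_0$ impulses.

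Otherwise, for each $k$ some solution is nonzero after $2k+1$ impulses. Its pre-jump states $(\xi_l,y_l,r_l)$, at times $t_l$, lie in sets $D_{i_l}$ and satisfy
$$\xi_{l+1}=3\xi_l-6i_l,\qquad y_{l+1}=y_l+\zeta(\lambda,\xi_l),\qquad\ln r_{l+1}\le\ln r_l+\tau_{i_l}-(t_{l+1}-t_l).$$
The last inequality, the bound $|\ln r_l|\le1$ and (2) imply
$$\tau_{i_l}+\dots+\tau_{i_{l+N-1}}\ge(\theta-\eta)N-\nu(\eta)-2 \tag{9}$$
for all $\eta\in(0,\theta)$ and $l+N\le2k$.

Since $|y_l|\le1$, one of the first $k$ indices satisfies $\zeta(\lambda,\xi_l)\le2/k$. Relabel it as index $0$; at least $k$ further impulses follow it. Pass to a diagonal subsequence as $k\to\infty$. We obtain a binary sequence $\omega$ that satisfies (9) for all $l,N,\eta$. We also obtain a bounded sequence $\xi_l$ with $\xi_{l+1}=3\xi_l-6\omega_l$ and $\zeta(\lambda,\xi_0)=0$.

Boundedness forces $\xi_0=\xi(\omega)$. By injectivity, $\omega\in X_{(\lambda,a)}$ for some $a$. Hence $\omega$ has arbitrarily long blocks with mean at most $\theta-\theta e_\infty(\lambda,a)/2$. Since $e_\infty(\lambda,a)>0$, this contradicts (9) for small $\eta$. The claim follows.

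Choose $L\ge1$ with $|G_\lambda(x)|\le L|x|$. The claim gives $|x(t)|\le(eL)^{k_0}e^{-(T+j)}|x(t_0)|$. ∎

**Proof of Corollary 4.5.** Apply Theorem 4.4 to a coanalytic set $E$ that is not analytic. The map $\lambda\mapsto G_\lambda$ is continuous into $C^\infty(\mathbb R^n,\mathbb R^n)$, so the set of certified parameters is analytic. By assumption it is contained in $E$. It is therefore a proper subset of $E$. ∎

## 5. Examples

### 5.1. Switched systems

Consider $\dot x=f_{q(t)}(x,u)$ with $n\ge2$ and finitely many modes, at least two. Assume that each mode is locally Lipschitz and ISS. Here $j$ counts switches, and a cycle must return to the same state and mode. The *perturbed system* consists of the $\kappa$-solutions whose state may be displaced by at most $\delta(|x|)$ at each switch.

**Corollary 5.1.** *The following are equivalent, where each item is to hold for some $\theta_0\in(0,\theta)$, some margin $\kappa$ and, if it occurs, some $\delta\in\mathcal P$.*

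- i) *There are potentials $W_q$ with $\nabla W_q\cdot f_q\le-1$ for $|u|\le\kappa(|x|)$, and $W_{q'}\le W_q+\theta_0$ for all $q,q'$.*
- ii) *For every chatter bound, the perturbed system is strongly GUAS over the signals with average dwell time $\theta_0$.*
- iii) *The perturbed system has no cycle with $T\ge\theta_0j$.*

For the functions $e^{W_q}$, item i) is the ISS form of the condition of Hespanha and Morse (1999).

**Proof.** Given i), choose $\delta$ so that a displacement changes each $W_q$ by at most a small $\varepsilon$. Lemma 3.1 gives ii) for any average dwell time greater than $\theta_0+\varepsilon$. Repeating a cycle shows that ii) implies iii).

Given iii), use the chain from the proof of Theorem 4.1, switching at each link. One extra link of length zero corrects the final mode if necessary. This gives item c) for the unperturbed system. The proof of c) ⇒ b), including Proposition 4.6, now applies to the state $(x,q)$ with jumps $(x,q)\mapsto(x,q')$. Its constants can be chosen uniformly over the finitely many modes, and each function $U(\cdot,q)$ is smoothed separately. ∎

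### 5.2. A steerable class

Identify $\mathbb R^2$ with $\mathbb C$ and let $f(z)=(-1+i)z$. Let $G$ be Lipschitz and positively homogeneous of degree one, with $|G(z)|>|z|$ on $Z$. The orbits of the flow are the level sets of $I(z)=\ln|z|+\arg z \pmod{2\pi}$. An impulse changes $I$ by a continuous function of $\arg z$. Assume that this function is not constant.

Its range then contains an interval. Hence, for some $k$, any total change of $I$ can be produced by $k$ impulses, each preceded by a wait of at most $2\pi$.

To join two points of a compact $K\subset Z$, first use a bounded number of rapid impulses to raise $|z|$ above $e^{2\pi k}\max_K|z|$. Then adjust $I$ with $k$ impulses, and flow to the target. The system is steerable. By Corollary 4.3, its Lyapunov threshold is the supremum of $T/j$ over its own cycles.

### 5.3. Additive noise is not enough

Let $n\ge1$, $0<\varepsilon<1$, and let $\mathbf e$ be the first coordinate vector. Consider
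$$f(x)=-x+(1-\varepsilon)\max\{-x_1,0\}\frac{x}{|x|},\qquad G(x)=2|x|\,\mathbf e,$$
with $f(0)=0$. After the first impulse the state lies on the positive axis. So the system is strongly GUAS over every uniform subset of $\overline{\mathcal S}(1/\theta)$ whenever $\theta>\ln2$.

Now start at $-\mathbf e$, flow for a time $j\ln2/\varepsilon$, and apply $j$ impulses within one time unit. The final norm lies in $[1/e,1]$. By item c) of Theorem 4.1, $(\overline L_\theta)$ requires $\theta>\ln2/\varepsilon$. The potential $\varepsilon^{-1}\ln|x|$ shows that this bound is exact.

Add to $f$ and $G$ errors bounded by $\delta(|x|)=\eta\min\{|x|^2,1\}$, with $\eta\le\varepsilon/2$. Between impulses $\ln|x|$ decreases at rate at least $\varepsilon/2$, so the direction of $x$ turns by at most
$$\frac{2\eta}{\varepsilon}\int_0^\infty\min\{s,1/s\}\,\frac{ds}{s}=\frac{4\eta}{\varepsilon}.$$
For small $\eta$ the state therefore remains in $\{x_1>0\}$ after the first impulse. Stability persists for $\theta>\ln(2+\eta)/(1-\eta)$. Thus the kicks in Theorem 4.1 cannot be replaced by noise added to the nominal maps.

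When $n=1$, kicks bounded by $\delta$ cannot change the sign of $x$. A perturbed solution has at most one negative phase, in which all impulses are kicks, followed by a positive phase. For small $\eta$, Lemma 3.1 applies to both phases with any given $\theta_0>\ln2$. So d) does not imply a) in dimension one.

## 6. Conclusions

For time-invariant, locally Lipschitz impulsive systems, the Lyapunov conditions of MHF hold exactly when the flow has the necessary property and the balance between elapsed time and impulses is bounded as in items c) of Theorems 4.1 and 4.2. Up to an arbitrarily small change of frequency, this is equivalent to stability of the perturbed systems of Definition 2.1, and to the absence of admissible periodic solutions in them. For destabilizing impulses these last two equivalences require dimension at least two, or steerability. Without perturbations or steerability, stability over all uniform subsets of $\overline{\mathcal S}(\rho)$ has no characterization by countably many continuous functions subject to Borel conditions. Time-varying dynamics and general two-measure stability are not covered.
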